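\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcomm\relax
\newcommand{\Repart}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\scle}{\preceq_{\mathrm{sc}}}

\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A sharp Pr\'ekopa theorem for generalized Gaussian laws on subspaces of $L_q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $1\le q<\infty$, and let $E$ be a finite-dimensional real subspace of $L_q$ or of the Schatten class $S_q$. Let $Z$ have density proportional to $\exp(-\|z\|_E^q/2)$, and let $h$ be the density of any marginal of $Z$. We prove that
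\[
u\longmapsto\log h(u^{1/q}x),\qquad u>0,
\]
is concave for $q\le2$ and convex for $q\ge2$. This follows from a refinement of Pr\'ekopa's theorem: for convex potentials satisfying a growth condition, an affinely invariant comparison with the second-order Taylor term passes to marginals with no loss in the constant. As a consequence, among all linear functionals on the unit balls of all such spaces of dimension $n$, a coordinate of the $\ell_q^n$ ball has the largest ratio of $L_s$-norm to $L_r$-norm when $q\le2$, and the smallest when $q\ge2$, for all $-1<r<s$. For $q\ge2$, every linear functional on such a ball is subgaussian with variance proxy $q-1$ times its variance; the order $q$ is optimal. Finally, for $q\ge2$ and $\dim E=2$, every nonzero linear functional of $Z$ is a positive scale mixture of the one-dimensional generalized Gaussian law of shape $p$ if and only if $p\ge q$.
\end{abstract}

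\end{frontmatter}

\section{Introduction}

For $q>0$, let $X_q$ be the generalized Gaussian variable with density
\[
f_q(x)=\frac{q}{2^{1+1/q}\Gamma(1/q)}\exp\left(-\frac{|x|^q}{2}\right),\qquad x\in\R,
\]
normalized as in \citet{Dytso2018}. Write $Y\scle Y'$ if $Y\stackrel{d}{=}VY'$ for some $V>0$ independent of $Y'$. \citet{Salazar2026} showed that $X_p\scle X_q$ exactly when $p\le q$, and proposed looking for multivariate analogues and for inequalities that can be transported between shapes. On a finite-dimensional real normed space $E$, the counterpart of $X_q$ is the vector $Z$ with density proportional to
\begin{equation}
\exp\left(-\|z\|_E^q/2\right),\qquad z\in E .
\label{eq:Z}
\end{equation}
It is an independent random dilation of the uniform distribution on the unit ball of $E$. Its marginals are generally not of the form \eqref{eq:Z}. The question studied here is what they retain of the shape parameter $q$ when $E$ is a subspace of $L_q$.

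Two cases are classical. For $q=2$ the marginals are Gaussian. For $q=1$ they are log-concave by the theorem of \citet{Prekopa1973}, which gives the sharp moment inequalities of Berwald--Borell type \citep{Borell1973,MilmanPajor1989}. For other $q$, the sharp moment inequalities known to us concern $E=\ell_q^n$, where the coordinates of $Z$ are independent. \citet{BGMN2005} estimated the moments of linear functionals on the ball $B_q^n$ up to universal factors. \citet{ENT2018a} found the sharp comparison of $L_s$- and $L_2$-norms for $q\le2$ and $s>-1$, and \citet{ENT2018b} did so for $q>2$ and $s\ge1$. \citet{Fafe2026} obtained a convex-order refinement for $1\le q\le2$. The extremal role of coordinate sections of $B_q^n$ is due to \citet{MeyerPajor1988}. These results use the product structure, which a general subspace of $L_q$ does not have. Uniform convexity gives concentration on such a subspace \citep{BobkovLedoux2000}, but at the scale of the dual norm of a functional, which can be much larger than its standard deviation.

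We replace independence by an inequality. For $q\ge2$, the function $W(z)=|z|^q$ satisfies
\begin{equation}
W(z+v)\ge W(z)+\nabla W(z)\cdot v+\frac{1}{2(q-1)}\nabla^2W(z)(v,v),
\label{eq:intro-ineq}
\end{equation}
and for $1<q<2$, $z\ne0$, it satisfies the reverse inequality. These conditions are affinely invariant and additive, so they pass to subspaces of $L_q$. Conditions of this form appear in the analysis of Newton's method \citep{KSJ2018,GKLR2019}. Theorem~\ref{thm:marginal} states that, for convex potentials satisfying a growth condition, they also pass to marginals of $e^{-W}$, with the same constant. The proof uses the stochastic control formula of \citet{BoueDupuis1998}. The idea of proving Pr\'ekopa-type theorems from that formula is due to \citet{Borell2000}; see also \citet{Lehec2013} and \citet{CEM2017}.

The following results hold whenever all two-dimensional subspaces of $E$ embed isometrically in $L_q$.
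\begin{enumerate}
\item For $1\le q\le2$, every marginal density of \eqref{eq:Z} is log-concave as a function of the $q$th power of the radius along each ray. For $q\ge2$ it is log-convex in that variable (Theorem~\ref{thm:radial}).
\item For $q\ge1$, a coordinate of $B_q^n$ is extremal, among linear functionals on the unit balls of all such $n$-dimensional spaces, for every ratio of an $L_s$-norm to an $L_r$-norm with $-1<r<s$. It is the maximizer for $q\le2$ and the minimizer for $q\ge2$ (Corollary~\ref{cor:moments}).
\item For $q\ge2$, every square-integrable convex function of $Z$ has a Gaussian lower tail, with variance proxy $q-1$ times its variance (Theorem~\ref{thm:deviation}). The unit ball of $E$ is subgaussian in every direction with the same factor (Corollary~\ref{cor:tails}).
\item For $q\ge2$ and $\dim E=2$, every nonzero linear functional $\ell$ satisfies $\ell(Z)\scle X_p$ if and only if $p\ge q$ (Theorem~\ref{thm:plane}).
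\end{enumerate}
The first three statements hold in every dimension. The Gaussian case of the deviation inequality goes back to \citet{PaourisValettas2018}; see \citet{Valettas2019} and \citet{Chen2023} for sharp forms. On a general convex body, dimension-free Gaussian tails can hold only in selected directions; see \citet{LetwinMikulincer2026} for that problem. The fourth statement extends Salazar's classification, for $q\ge2$, from the line to every plane in $L_q$. It strengthens log-convexity to complete monotonicity and needs a separate argument. We do not know whether it holds for all subspaces of $L_q$ of higher dimension.

\paragraph{Contents.} Section~\ref{sec:prelim} introduces the spaces and potentials and recalls the control formula. Section~\ref{sec:marginal} proves the marginal theorem and the deviation inequality. Section~\ref{sec:plane} proves the factorization in the plane. Section~\ref{sec:consequences} treats moments, sections, tails and examples. Section~\ref{sec:conclusion} lists what remains open.

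\section{Preliminaries}
\label{sec:prelim}

\begin{definition}[$q$-planar space]
Let $1\le q<\infty$. A finite-dimensional real normed space $E$ is $q$-planar if each of its two-dimensional subspaces embeds linearly and isometrically in $L_q$.
\end{definition}

Finite-dimensional subspaces of $L_q$ are $q$-planar. So are real subspaces of matrices with the Schatten $q$-norm, by the theorem of \citet{Heinavaara2025} that every two-dimensional real subspace of $S_q$ is isometric to a subspace of $L_q$. We identify $E$ with $\R^n$ and write $|\cdot|$ for the Euclidean norm.

For $q>1$ and $W\in C^2(\R^n)$, put
\[
\kappa=\frac1{q-1},\qquad
\Delta_W(z,v)=W(z+v)-W(z)-\nabla W(z)\cdot v-\frac\kappa2\nabla^2W(z)(v,v).
\]

\begin{definition}[The class $\cC_q$]
A convex function $W\in C^2(\R^n)$ belongs to $\cC_q(\R^n)$ if, for all $z,v\in\R^n$,
\[
\Delta_W(z,v)\ge0\quad\text{when }q\ge2,
\qquad
\Delta_W(z,v)\le0\quad\text{when }1<q<2,
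\]
and if $\nabla^2W$ has polynomial growth when $q\ge2$ and is bounded when $1<q<2$.
\end{definition}

The class is stable under sums, positive multiples and composition with affine maps. It contains all convex polynomials of degree at most two.

\begin{lemma}[Powers of norms]
\label{lem:norm}
Let $q>1$, let $E$ be $q$-planar, and put $N=\|\cdot\|_E^q$. If $\phi$ is a smooth, even, compactly supported probability density, then $N*\phi$ is even, $N*\phi\ge N$, and $N*\phi\in\cC_q$.
\end{lemma}

\begin{proof}
The function $N*\phi$ is smooth, even and convex, with derivatives of polynomial growth. Jensen's inequality gives $N*\phi\ge N$.

For $q\ge2$ and real $x,w$, convexity of $t\mapsto t^{q/2}$ gives
\begin{equation}
|x+w|^q\ge|x|^q+\frac q2|x|^{q-2}(2xw+w^2).
\label{eq:scalar}
\end{equation}
This is \eqref{eq:intro-ineq} for $|\cdot|^q$. For $1<q<2$ and $x\ne0$, the inequality is reversed.

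Fix $v\ne0$. On any line $z+\R v$ we can write
\[
g(t):=N(z+tv)=\int|a+tb|^q\dd\mu,\qquad a,b\in L_q(\mu),\quad \|b\|_{L_q}=\|v\|_E .
\]
By Fubini's theorem, $g'$ is locally absolutely continuous, and
\[
g''(t)=q(q-1)\int_{\{b\ne0\}}b^2|a+tb|^{q-2}\dd\mu
\]
for almost every $t$. Hence $g(t+1)-g(t)-g'(t)-\frac\kappa2g''(t)$ has the required sign almost everywhere. Multiply by $\phi(z_0-z-tv)$, integrate by parts in $t$, and integrate over all lines parallel to $v$. This shows that $\Delta_{N*\phi}(z_0,v)$ has the same sign.

If $q<2$, then $|g'(t)-g'(t')|\le C_q\|v\|_E^q|t-t'|^{q-1}$ on every such line. So the integral of $g''$ over an interval of fixed length is bounded uniformly for $|v|=1$, and $\nabla^2(N*\phi)$ is bounded.
\end{proof}

Fix $T>0$ and a standard Brownian motion $B$ in $\R^m$. Let $\cA$ be the vector space of progressively measurable processes $\beta$ in $\R^m$ such that $\E\int_0^T|\beta_t|^j\dd t<\infty$ for every $j\ge1$. Put
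\[
Y^\beta=B_T+\int_0^T\beta_t\dd t,\qquad \|\beta\|_\cA^2=\E\int_0^T|\beta_t|^2\dd t .
\]
We need the following standard case of the Bou\'e--Dupuis formula.

\begin{lemma}[Control formula]
\label{lem:control}
Let $F\in C^2(\R^m)$ be convex and bounded below, with Hessian of polynomial growth. Then
\begin{equation}
-\log\E e^{-F(B_T)}=\min_{\beta\in\cA}\left\{\E F(Y^\beta)+\tfrac12\|\beta\|_\cA^2\right\}.
\label{eq:control}
\end{equation}
With $F_t(y)=-\log\E e^{-F(y+B_{T-t})}$, the minimum is attained at $\alpha_t=-\nabla F_t(Y_t)$, where
\begin{equation}
\mathrm{d}Y_t=\mathrm{d}B_t-\nabla F_t(Y_t)\dd t,\qquad Y_0=0 .
\label{eq:sde}
\end{equation}
The density of $Y^\alpha=Y_T$ is proportional to $\exp(-F(y)-|y|^2/(2T))$.
\end{lemma}

\begin{proof}
The function $(t,y)\mapsto F_t(y)$ is $C^{1,2}$ and solves
\[
\partial_tF_t+\tfrac12\operatorname{tr}\nabla^2F_t=\tfrac12|\nabla F_t|^2 .
\]
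It is convex in $y$ by Pr\'ekopa's theorem, and $\inf F\le F_t(y)\le\E F(y+B_{T-t})$. Hence $\nabla F_t$ has polynomial growth and $y\cdot\nabla F_t(y)\ge-C$, uniformly in $t$. Therefore \eqref{eq:sde} has a unique strong solution, with all moments bounded on $[0,T]$, and $\alpha\in\cA$. For $\beta\in\cA$, It\^o's formula gives
\[
\E F(Y^\beta)+\tfrac12\|\beta\|_\cA^2
=F_0(0)+\tfrac12\E\int_0^T\Bigl|\beta_t+\nabla F_t\Bigl(B_t+\int_0^t\beta_s\dd s\Bigr)\Bigr|^2\dd t .
\]
This proves \eqref{eq:control}. The last assertion is Girsanov's theorem for the bounded martingale $\exp(F_0(0)-F_t(B_t))$, together with uniqueness in law for \eqref{eq:sde}.
\end{proof}

\section{The marginal theorem}
\label{sec:marginal}

\begin{theorem}[Marginals preserve $\cC_q$]
\label{thm:marginal}
Let $1<q<\infty$, let $W\in\cC_q(\R^k\times\R^m)$, and suppose that $e^{-W}$ is integrable. Then
\[
\overline W(x)=-\log\int_{\R^m}e^{-W(x,y)}\dd y
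\]
belongs to $\cC_q(\R^k)$. In particular, the family of probability densities $e^{-W}$ with $W\in\cC_q$ is closed under surjective linear maps and under convolution.
\end{theorem}

\begin{proof}
Convexity and integrability give $W(z)\ge c|z|-C$ with $c>0$. Thus $\overline W$ is $C^2$, and it is convex by Pr\'ekopa's theorem. Put
\[
\overline W_T(x)=-\log\E e^{-W(x,B_T)} .
\]
By dominated convergence, $\overline W_T-\frac m2\log(2\pi T)\to\overline W$ pointwise as $T\to\infty$, together with the first two derivatives. It therefore suffices to establish the sign of $\Delta_{\overline W_T}$.

Fix $x,v\in\R^k$, and put $g(t)=\overline W_T(x+tv)$. Let $\alpha^{(t)}$ be the minimizer in Lemma~\ref{lem:control} for $F=W(x+tv,\cdot)$, and write $\alpha=\alpha^{(0)}$. For $\delta\in\cA$, define
\[
j_\delta(t)=\E W\bigl(x+tv,Y^{\alpha+t\delta}\bigr)+\tfrac12\|\alpha+t\delta\|_\cA^2,\qquad t\in\R .
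\]
The point $(x+tv,Y^{\alpha+t\delta})$ is affine in $t$ and has moments of all orders. Hence $j_\delta$ is $C^2$. Taking expectations in the defining inequality of $\cC_q$ gives
\begin{equation}
j_\delta(1)-j_\delta(0)-j_\delta'(0)-\frac\kappa2j_\delta''(0)\quad
\begin{cases}\ge0,&q\ge2,\\ \le0,&q<2.\end{cases}
\label{eq:j-sign}
\end{equation}
Here the quadratic term contributes $\frac{1-\kappa}2\|\delta\|_\cA^2$, which has the stated sign. By Lemma~\ref{lem:control}, $j_\delta\ge g$ on $\R$, with equality at $0$. Therefore
\begin{equation}
j_\delta(0)=g(0),\qquad j_\delta'(0)=g'(0),\qquad j_\delta''(0)\ge g''(0).
\label{eq:touch}
\end{equation}

Suppose first that $q\ge2$. Take $\delta=\alpha^{(1)}-\alpha$, so that $j_\delta(1)=g(1)$. Then \eqref{eq:j-sign} and \eqref{eq:touch} give
\[
g(1)\ge g(0)+g'(0)+\frac\kappa2g''(0),
\]
as required. The function $\overline W$ has polynomial growth, because it is bounded below and $\overline W(x)\le\sup_{|y|\le1}W(x,y)+C$. By convexity so does its gradient. The inequality $\Delta_{\overline W}(x,v)\ge0$ with $|v|=1$ then bounds its Hessian polynomially.

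Suppose next that $q<2$, and that $\nabla^2W\le LI$. The function
\[
(x',y)\longmapsto-\log\E e^{-W(x',y+B_{T-t})}
\]
is convex. Its Hessian is an average of $\nabla^2W$ minus a covariance matrix, so it is at most $LI$. The same argument bounds $\nabla^2\overline W$. Gronwall's lemma, applied to \eqref{eq:sde}, now gives
\[
\bigl|Y^{\alpha^{(\varepsilon)}}-Y^\alpha\bigr|\le(e^{LT}-1)\,\varepsilon|v|\qquad\text{almost surely, for }\varepsilon>0 .
\]
Take $\delta_\varepsilon=(\alpha^{(\varepsilon)}-\alpha)/\varepsilon$. Then $\int_0^T\delta_{\varepsilon,t}\dd t$ is bounded by a constant independent of $\varepsilon$. Since $\nabla^2W$ is bounded and continuous, dominated convergence shows that
\[
\sup_{0\le t\le\varepsilon}\bigl|j_{\delta_\varepsilon}''(t)-j_{\delta_\varepsilon}''(0)\bigr|\longrightarrow0,\qquad\varepsilon\downarrow0 .
\]
Also $j_{\delta_\varepsilon}(\varepsilon)=g(\varepsilon)$. Comparing the Taylor expansions of the two sides and using \eqref{eq:touch}, we obtain $j_{\delta_\varepsilon}''(0)\to g''(0)$. Hence
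\[
g(1)\le j_{\delta_\varepsilon}(1)\le g(0)+g'(0)+\frac\kappa2j_{\delta_\varepsilon}''(0)\longrightarrow g(0)+g'(0)+\frac\kappa2g''(0).
\]

The last assertion follows by a linear change of variables, because $W_1(z_1)+W_2(z_2)$ belongs to $\cC_q$ when $W_1$ and $W_2$ do.
\end{proof}

\begin{theorem}[Shape of the marginals]
\label{thm:radial}
Let $1\le q<\infty$, let $E$ be $q$-planar, and let $Z$ have density \eqref{eq:Z}. Let $A:E\to\R^k$ be linear and onto, and let $h$ be the continuous density of $AZ$. Then, for every $x\in\R^k$, the function
\[
u\longmapsto\log h(u^{1/q}x),\qquad u>0,
\]
is concave if $q\le2$ and convex if $q\ge2$.
\end{theorem}

\begin{proof}
For $q=1$ this is Pr\'ekopa's theorem, and for $q=2$ the law of $AZ$ is Gaussian. In the other cases, take $W=\frac12N*\phi$ as in Lemma~\ref{lem:norm}. The potential $\overline W$ of the image of $e^{-W}$ under $A$ is even, and it belongs to $\cC_q$ by Theorem~\ref{thm:marginal}. Put $g(r)=\overline W(rx)$ for $r>0$. Evenness gives
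\[
\Delta_{\overline W}(rx,-2rx)=2\kappa r\bigl((q-1)g'(r)-rg''(r)\bigr).
\]
On the other hand, with $r=u^{1/q}$,
\[
\frac{\mathrm{d}^2}{\mathrm{d}u^2}\bigl(-g(u^{1/q})\bigr)=\frac{r^{1-2q}}{q^2}\bigl((q-1)g'(r)-rg''(r)\bigr).
\]
So $-g(u^{1/q})$ is convex for $q>2$ and concave for $q<2$. Let $\phi$ shrink to the point mass at zero. Since $N\le N*\phi\to N$, the marginal densities converge pointwise, and the conclusion passes to the limit.
\end{proof}

The exponent is exact. If $E=\R\oplus_qE'$ and $A$ is the first coordinate, then $AZ\stackrel{d}{=}X_q$ and the function in Theorem~\ref{thm:radial} is affine.

\begin{theorem}[Lower deviations of convex functions]
\label{thm:deviation}
Let $q\ge2$. Suppose that $Z$ has density \eqref{eq:Z} on a $q$-planar space, or a probability density $e^{-W}$ with $W\in\cC_q(\R^n)$. For every convex $\varphi:\R^n\to\R$ with $\E\varphi(Z)^2<\infty$,
\begin{equation}
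\E\exp\bigl(\E\varphi(Z)-\varphi(Z)\bigr)\le\exp\left(\frac{q-1}2\Var\varphi(Z)\right).
\label{eq:deviation}
\end{equation}
Consequently, if $\sigma^2=\Var\varphi(Z)>0$, then
\[
\Prob\bigl(\varphi(Z)\le\E\varphi(Z)-t\sigma\bigr)\le e^{-t^2/(2(q-1))},\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
Let $W\in\cC_q$, and assume first that $\varphi$ is smooth and bounded below, with bounded first and second derivatives. Put
\[
g(t)=-\log\E e^{-(W+t\varphi)(B_T)},\qquad J(\beta)=\E W(Y^\beta)+\tfrac12\|\beta\|_\cA^2 .
\]
Let $\alpha$ and $\alpha+\delta$ be the minimizers in Lemma~\ref{lem:control} for $W$ and $W+\varphi$. Write $Y=Y^\alpha$ and $H=\int_0^T\delta_t\dd t$, and set
\[
Q=\E\nabla^2W(Y)(H,H)+\|\delta\|_\cA^2,\qquad b=\E[\nabla\varphi(Y)\cdot H].
\]
The function $t\mapsto J(\alpha+t\delta)$ has value $g(0)$, derivative $0$ and second derivative $Q$ at $t=0$. Since $\Delta_W\ge0$, $\kappa\le1$ and $\varphi$ is convex,
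\begin{equation}
g(1)=J(\alpha+\delta)+\E\varphi(Y+H)\ge g(0)+\E\varphi(Y)+\frac\kappa2Q+b .
\label{eq:g-one}
\end{equation}
Testing \eqref{eq:control} with $\alpha+\kappa t\delta$ gives, as $t\downarrow0$,
\[
g(t)\le g(0)+t\E\varphi(Y)+\kappa t^2\left(\frac\kappa2Q+b\right)+o(t^2).
\]
By the last assertion of Lemma~\ref{lem:control},
\[
g(t)-g(0)=-\log\E e^{-t\varphi(Y)}=t\E\varphi(Y)-\frac{t^2}2\Var\varphi(Y)+o(t^2).
\]
Hence $\frac\kappa2Q+b\ge-\Var\varphi(Y)/(2\kappa)$. Substitution in \eqref{eq:g-one} proves \eqref{eq:deviation} with $Y$ in place of $Z$. Letting $T\to\infty$ proves it for the density $e^{-W}$. Lemma~\ref{lem:norm} and dominated convergence then give it for \eqref{eq:Z}.

For general $\varphi$, approximate in three steps. First replace $\varphi$ by $\max(\varphi,-j)$. Then use increasing maxima of finitely many affine minorants, one of them constant. Finally mollify. Each approximation converges pointwise and in $L_2$ of the law of $Z$, so Fatou's lemma preserves \eqref{eq:deviation}. The tail bound follows from Markov's inequality applied to positive multiples of $\varphi$.
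\end{proof}

\section{The factorization theorem in the plane}
\label{sec:plane}

By Bernstein's theorem, an even probability density $h$, continuous away from zero, is a positive scale mixture of $f_q$ exactly when $u\mapsto h(u^{1/q})$ is completely monotone on $(0,\infty)$. Completely monotone functions are log-convex. In dimension two, the log-convexity in Theorem~\ref{thm:radial} can be strengthened to this property.

\begin{theorem}[Scale-mixture order for planes in $L_q$]
\label{thm:plane}
Let $2\le q<\infty$, let $E$ be a two-dimensional subspace of $L_q$, and let $Z$ have density \eqref{eq:Z}. For every nonzero linear functional $\ell$ on $E$ and every $p>0$,
\[
\ell(Z)\scle X_p\quad\Longleftrightarrow\quad p\ge q .
\]
When the factor exists, its law is unique.
\end{theorem}

We prepare the proof with three lemmas. In them, $q>2$ and $\theta=1/q$.

Call a $C^2$ function $P$ on a compact interval \emph{admissible} if it vanishes at both endpoints and
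\begin{equation}
-P''(y)=\int_{S^1}|a+by|^{q-2}\,\nu(\mathrm{d}(a,b))
\label{eq:admissible}
\end{equation}
for a finite nonzero measure $\nu$ on the unit circle. Such a function is strictly concave, is positive in the interior, and has nonzero derivatives at the endpoints.

Let $\cK$ consist of the admissible functions on $[-1,1]$ for which $\nu$ is a probability measure. It is compact in $C^2[-1,1]$. Every admissible function has the form $\lambda P_0((y-c)/\rho)$ with $P_0\in\cK$ and $\lambda,\rho>0$.

Each kernel in \eqref{eq:admissible} is the second derivative of a positive multiple of $|a+by|^q$, or of a convex quadratic. Thus $-P$ satisfies \eqref{eq:intro-ineq} on its interval, by \eqref{eq:scalar} and linearity. Applying this between the two endpoints gives
\begin{equation}
-P''(\pm1)\le(q-1)|P'(\pm1)|,\qquad P\in\cK .
\label{eq:endpoint}
\end{equation}

\begin{lemma}[Analytic continuation]
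\label{lem:zeta}
For admissible $P$, the function
\[
\zeta_P(s)=s\int P(y)^{s-1}\dd y,\qquad\Repart s>0,
\]
extends analytically to $\Repart s>-1$. The extension is real for real $s$, is jointly continuous on $\cK\times\{\Repart s>-1\}$, and satisfies $\zeta_P(0)>0$. If $P(y)=\lambda P_0((y-c)/\rho)$, then
\begin{equation}
\zeta_P(s)=\rho\lambda^{s-1}\zeta_{P_0}(s).
\label{eq:scaling}
\end{equation}
\end{lemma}

\begin{proof}
The scaling identity holds for $\Repart s>0$, so it is enough to treat $P\in\cK$. Let $w$ be the affine function with $wP'=-1$ at $\pm1$. Since $\int_{-1}^1(wP^s)'\dd y=0$ for $\Repart s>0$,
\[
\zeta_P(s)=\int_{-1}^1\left(w'+s\,\frac{1+wP'}{P}\right)P^s\dd y .
\]
By compactness and concavity, $P(y)\ge c(1-|y|)$ and $|1+w(y)P'(y)|\le C(1-|y|)$, uniformly on $\cK$. The displayed integral therefore gives the continuation and its joint continuity. At $s=0$ it equals $1/|P'(1)|+1/|P'(-1)|$.
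\end{proof}

Fix $P\in\cK$. For $\tau\ge0$, put $P_\tau(y)=P(y)-\tau|y|^q$. This function has two zeros $r_+(\tau)$ and $-r_-(\tau)$, with $0<r_\pm\le1$, and it is admissible on the interval between them. Define
\[
D_\pm=|P_\tau'(\pm r_\pm)|,\qquad G_\pm=-P_\tau''(\pm r_\pm),\qquad
M_s(\tau)=\sum_\pm\frac{r_\pm^{qs}}{D_\pm} .
\]

\begin{lemma}[An Abel representation]
\label{lem:abel}
The function $m_s=-M_s'$ is continuous on $[0,\infty)$, and
\begin{equation}
m_s(\tau)=\sum_\pm\frac{r_\pm^{qs+q-1}}{D_\pm^3}\bigl(q(1+s)D_\pm-r_\pm G_\pm\bigr).
\label{eq:m}
\end{equation}
As $\tau\to\infty$, locally uniformly in $s$,
\begin{equation}
M_s(\tau)=O(\tau^{-\Repart s-\theta}),\qquad m_s(\tau)=O(\tau^{-\Repart s-\theta-1}).
\label{eq:decay}
\end{equation}
For $\Repart s>-1$ and $\tau\ge0$,
\begin{equation}
\zeta_{P_\tau}(s)=\int_0^\infty\sigma^sm_s(\tau+\sigma)\dd\sigma .
\label{eq:abel}
\end{equation}
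\end{lemma}

\begin{proof}
Implicit differentiation gives
\[
r_\pm'=-\frac{r_\pm^q}{D_\pm},\qquad D_\pm'=qr_\pm^{q-1}-\frac{G_\pm r_\pm^q}{D_\pm},
\]
and hence \eqref{eq:m}. As $\tau\to\infty$, we have $\tau r_\pm^q\to P(0)>0$. Thus $r_\pm\asymp\tau^{-\theta}$, $D_\pm\asymp\tau^\theta$ and $G_\pm=O(\tau^{2\theta})$, which proves \eqref{eq:decay}.

For $\Repart s>0$, substitute $y=\pm r_\pm(\tau+\sigma)$ in the definition of $\zeta_{P_\tau}$. Since $P_\tau(y)=\sigma|y|^q$,
\[
\zeta_{P_\tau}(s)=s\int_0^\infty\sigma^{s-1}M_s(\tau+\sigma)\dd\sigma .
\]
Integration by parts gives \eqref{eq:abel}. Both sides of \eqref{eq:abel} are analytic for $\Repart s>-1$, by Lemma~\ref{lem:zeta} and \eqref{eq:decay}.
\end{proof}

\begin{lemma}[Positivity]
\label{lem:positive}
For every admissible $P$ and every $0\le\gamma<\theta$, one has $\zeta_P(-\gamma)>0$.
\end{lemma}

\begin{proof}
The function $\gamma\mapsto\min_{P\in\cK}\zeta_P(-\gamma)$ is continuous and is positive at zero. By \eqref{eq:scaling}, it suffices to show that it has no zero in $(0,\theta)$. Suppose that it vanishes at some $\gamma$ in that interval, and let $P\in\cK$ attain the minimum. Write
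\[
\Omega(\tau)=\zeta_{P_\tau}(-\gamma),\qquad M=M_{-\gamma},\qquad m=m_{-\gamma}.
\]
Then $\Omega(0)=0$. Also $\Omega(\tau)\ge0$ for all $\tau\ge0$, because $P_\tau$ is admissible. Since $\gamma<\theta$, \eqref{eq:decay} shows that $m$ is bounded and integrable and that $M(\tau)=\int_\tau^\infty m(\sigma)\dd\sigma$.

By \eqref{eq:abel},
\[
\Omega(\tau)=\Omega(\tau)-\Omega(0)
=\tau^{1-\gamma}\int_0^\infty\left((t-1)^{-\gamma}\mathbf 1_{\{t>1\}}-t^{-\gamma}\right)m(\tau t)\dd t .
\]
The kernel in parentheses is integrable and has integral zero. Dominated convergence therefore gives $\Omega(\tau)=o(\tau^{1-\gamma})$ as $\tau\downarrow0$.

Put $c_\gamma=\Gamma(\gamma)\Gamma(1-\gamma)$. Fubini's theorem, applied to \eqref{eq:abel}, yields
\[
c_\gamma M(\tau)=\int_\tau^\infty(\sigma-\tau)^{\gamma-1}\Omega(\sigma)\dd\sigma .
\]
Since $\Omega\ge0$,
\[
c_\gamma M(\tau)\ge\int_\tau^\infty\sigma^{\gamma-1}\Omega(\sigma)\dd\sigma=c_\gamma M(0)-o(\tau).
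\]
Thus $m(0)=-M'(0)\le0$. But $r_\pm(0)=1$, so \eqref{eq:m} and \eqref{eq:endpoint} give
\[
m(0)=\sum_\pm\frac{q(1-\gamma)D_\pm-G_\pm}{D_\pm^3}\ge(1-q\gamma)\sum_\pm\frac1{D_\pm^2}>0 .
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Let $h$ be the density of $\ell(Z)$. We first show that $\ell(Z)\scle X_q$. This is clear for $q=2$, so let $q>2$. Choose a basis $e_1,e_2$ of $E$ with $\ell(e_1)=1$ and $\ell(e_2)=0$, and put
\[
\Psi(y)=\tfrac12\|e_1+ye_2\|_E^q,\qquad t_0=\min\Psi .
\]
By homogeneity, for a constant $C>0$,
\begin{equation}
h(u^\theta)=Cu^\theta\int_\R e^{-u\Psi(y)}\dd y,\qquad u>0 .
\label{eq:h-laplace}
\end{equation}
For $t>t_0$, the function $t-\Psi$ is admissible on the interval $\{\Psi\le t\}$. If $\rho(t)$ is the half-length of this interval, Clarkson's inequality at its endpoints gives
\[
\tfrac12\rho(t)^q\|e_2\|_E^q\le t-t_0 .
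\]
The maximum of a function in $\cK$ lies between two positive constants. Hence \eqref{eq:scaling} implies
\[
|\zeta_{t-\Psi}(s)|\le C_s(t-t_0)^{\Repart s-1+\theta},
\]
with $C_s$ locally bounded on $\Repart s>-1$. For $\Repart s>0$, Fubini's theorem gives
\[
\int_{t_0}^\infty e^{-ut}\zeta_{t-\Psi}(s)\dd t=\Gamma(s+1)\,u^{-s}\int_\R e^{-u\Psi(y)}\dd y .
\]
The preceding bound extends this identity analytically to $\Repart s>-\theta$. By Lemma~\ref{lem:positive},
\[
u\longmapsto u^\gamma\int_\R e^{-u\Psi(y)}\dd y
\]
is completely monotone for $0\le\gamma<\theta$. Complete monotonicity is preserved by pointwise limits, so the function \eqref{eq:h-laplace} is completely monotone. Its Bernstein measure has no atom at zero, because $h$ is integrable. Therefore $\ell(Z)\scle X_q$.

If $p\ge q$, then $X_q\scle X_p$ by \citet[Theorem~1]{Salazar2026}, and transitivity gives $\ell(Z)\scle X_p$. Conversely, $h(x)\le Ce^{-c|x|^q}$, whereas every positive scale mixture of $f_p$ is at least $c'e^{-C'|x|^p}$ for some $c',C'>0$. This forces $p\ge q$. Uniqueness follows as in \citet[Lemma~4]{Salazar2026}: the function $t\mapsto\E|X_p|^{it}$ has no real zeros, so the characteristic function of the logarithm of the factor is determined.
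\end{proof}

\section{Consequences and benchmark cases}
\label{sec:consequences}

Throughout this section, $E$ is $q$-planar of dimension $n$, $K$ is its unit ball, and $U_K$ is uniform on $K$. Integration over level sets gives
\begin{equation}
Z\stackrel{d}{=}RU_K,
\label{eq:radial-factor}
\end{equation}
where $R$ is independent of $U_K$ and $R^q/2$ has the gamma law of shape $1+n/q$. The law of $R$ depends only on $n$ and $q$.

\subsection{Sharp moment comparisons}

Write $\|\xi\|_s=(\E|\xi|^s)^{1/s}$ for $s\ne0$, and $\|\xi\|_0=\exp\E\log|\xi|$. Let $\eta_{n,q}$ be the first coordinate of a uniform point of $B_q^n$. By \eqref{eq:radial-factor},
\[
\E|\eta_{n,q}|^s=\frac{\Gamma((s+1)/q)\,\Gamma(1+n/q)}{\Gamma(1/q)\,\Gamma(1+(n+s)/q)},\qquad s>-1 .
\]

\begin{corollary}[Extremality of the $\ell_q^n$ coordinate]
\label{cor:moments}
Let $1\le q<\infty$, let $E$ be $q$-planar of dimension $n$, and let $\ell\ne0$ be a linear functional. For all $-1<r<s$,
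\begin{equation}
\frac{\|\ell(U_K)\|_s}{\|\ell(U_K)\|_r}\le\frac{\|\eta_{n,q}\|_s}{\|\eta_{n,q}\|_r}\qquad\text{if }q\le2,
\label{eq:moments}
\end{equation}
and the reverse inequality holds if $q\ge2$. Equality holds if and only if $\ell(Z)$ has the law of a multiple of $X_q$.
\end{corollary}

\begin{proof}
By \eqref{eq:radial-factor}, it suffices to compare $\ell(Z)$ with $X_q$. We use the two-crossing argument described in \citet{ENT2018b}. Choose $\lambda>0$ with $\|\lambda X_q\|_r=\|\ell(Z)\|_r$. Let $h$ and $f$ be the densities of $\ell(Z)$ and $\lambda X_q$, and suppose that $h\ne f$.

Let $q\ge2$. By Theorem~\ref{thm:radial}, $\log(h/f)$ is a convex function of $x^q$ on $(0,\infty)$. Thus $\{x>0:h(x)<f(x)\}$ is a nonempty interval $(x_1,x_2)$. Put $k_r(x)=x^r/r$ for $r\ne0$, and $k_0(x)=\log x$. Then
\[
\int_0^\infty(h-f)\dd x=\int_0^\infty(h-f)k_r\dd x=0 .
\]
Since $k_r$ is strictly increasing, these identities exclude a single sign change. Hence $0<x_1<x_2<\infty$.

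The function $k_s$ is a strictly convex function of $k_r$. Choose $a,b$ so that $k_s-ak_r-b$ vanishes at $x_1$ and $x_2$. It is negative between these points and positive outside. Therefore
\[
\int_0^\infty(h-f)k_s\dd x=\int_0^\infty(h-f)(k_s-ak_r-b)\dd x>0,
\]
which says that $\|\ell(Z)\|_s>\|\lambda X_q\|_s$. For $q\le2$, exchange $h$ and $f$.
\end{proof}

For $q=1$, this is the classical comparison with the double cone. For $K=B_q^n$ and $q>2$, it extends \citet[Theorem~1]{ENT2018b} from $s\ge1$ to $s>-1$. Those authors left the range $-1<s<1$ open. Corollary~\ref{cor:moments} settles the constant attained by a coordinate, but not the opposite constant.

\begin{corollary}[Central sections]
\label{cor:sections}
Let $1\le q<\infty$ and $n\ge2$, and let $K\subset\R^n$ be the unit ball of a $q$-planar space. For every Euclidean unit vector $a$,
\[
\frac{\vol_{n-1}(K\cap a^\perp)}{\vol_n(K)}\,\|a\cdot U_K\|_2
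\le\frac{\vol_{n-1}(B_q^{n-1})}{\vol_n(B_q^n)}\,\|\eta_{n,q}\|_2\qquad\text{if }q\le2,
\]
and the reverse inequality holds if $q\ge2$.
\end{corollary}

\begin{proof}
If $\xi$ has a bounded density $g$ that is continuous at zero, then $(1+r)\E|\xi|^r\to2g(0)$ as $r\downarrow-1$. Take $s=2$ in Corollary~\ref{cor:moments} and let $r\downarrow-1$.
\end{proof}

For $K=B_q^n$, this is the hyperplane case of the bound of \citet{MeyerPajor1988}. For general $K$, it sharpens one of the two bounds of \citet{Hensley1980} according to the value of $q$.

\subsection{Gaussian tails in every direction}

\begin{corollary}[Subgaussian unit balls]
\label{cor:tails}
Let $2\le q<\infty$, and let $K$ be the unit ball of a $q$-planar space. For every linear functional $\ell$,
\begin{equation}
\E e^{\ell(U_K)}\le\exp\left(\frac{q-1}2\,\E\,\ell(U_K)^2\right).
\label{eq:tails}
\end{equation}
The same inequality holds with $Z$ in place of $U_K$.
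\end{corollary}

\begin{proof}
For $Z$, take $\varphi=-\ell$ in Theorem~\ref{thm:deviation}. Since $t\mapsto\cosh\sqrt t$ is convex, symmetry, \eqref{eq:radial-factor} and Jensen's inequality give
\[
\E e^{\|R\|_2\ell(U_K)}\le\E e^{\ell(Z)}\le\exp\left(\frac{q-1}2\|R\|_2^2\,\E\,\ell(U_K)^2\right).
\]
Now replace $\ell$ by $\ell/\|R\|_2$.
\end{proof}

\begin{example}[The order $q$ is optimal]
Let $m=\lceil q\rceil$, and equip $\R\times\R^m$ with the norm
\[
\|(x,y)\|_E^q=\sum_{j=1}^m\bigl(|y_j+x|^q+|y_j-x|^q\bigr).
\]
This is a subspace of $\ell_q^{2m}$. The first coordinate $S$ of $Z$ has an even log-concave density $h$ proportional to $g^m$, where
\[
g(x)=\frac12\int_\R e^{-(|y+x|^q+|y-x|^q)/2}\dd y=(1-|x|)_++O(1/q).
\]
The error is uniform in $x$, because $e^{-|y|^q/2}$ is within $O(1/q)$ of $\mathbf 1_{[-1,1]}$ in $L_1$.

For large $q$, it follows that $h(C/q)\le h(0)/e$ and $h(1/2)\ge e^{-Cq}h(0)$, with an absolute constant $C$. Log-concavity then gives $h(0)\ge cq$, $\E S^2\le C'/q^2$ and $\Prob(S\ge1/4)\ge e^{-C'q}$. If $\E e^{\lambda S}\le\exp(A\lambda^2\E S^2/2)$ for all $\lambda$, then
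\[
\Prob(S\ge1/4)\le\exp\left(-\frac1{32A\,\E S^2}\right),
\]
and hence $A\ge c'q$. The same holds for the ball. Indeed, $S=R\xi$ with $\xi$ the first coordinate of $U_K$, and the gamma shape $1+(m+1)/q$ is bounded. So $\Prob(1/2\le R)\ge1/2$ and $\Prob(R>2)\le e^{-c2^q}$ for large $q$, which gives $\E\xi^2\le C/q^2$ and $\Prob(\xi\ge1/8)\ge e^{-Cq}$. Thus the factor $q-1$ in \eqref{eq:tails} can be improved by at most an absolute constant.
\end{example}

\begin{example}[Sums and matrix pencils]
Let $q\ge2$. For linearly independent Hermitian matrices $A_1,A_2$, Theorem~\ref{thm:plane} and the theorem of \citet{Heinavaara2025} show that
\[
u\longmapsto\int_\R\exp\left(-\operatorname{tr}\bigl|u^{1/q}A_1+yA_2\bigr|^q\right)\dd y
\]
is completely monotone. The simplest commuting case, $E=\ell_q^2$, says that $aX_q+bX_q'\scle X_q$ for independent copies and $(a,b)\ne(0,0)$. This is weak stability in the sense of \citet{MOU2005}, a property of $X_q$ whose relevance was pointed out by \citet{ENT2018b}.
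\end{example}

\section{Conclusion}
\label{sec:conclusion}

The inequality \eqref{eq:intro-ineq} and its reverse define classes of log-concave laws that are closed under marginals and convolution, with no change in the parameter $q$. This is why the one-dimensional law $X_q$ remains extremal on every finite-dimensional subspace of $L_q$ or $S_q$, although independence is lost. The sharp moment and section inequalities hold for all $q\ge1$, and the Gaussian tail bounds hold for $q\ge2$.

Two questions remain. The first is whether $\ell(Z)\scle X_q$ for every finite-dimensional subspace of $L_q$ with $q>2$. Theorem~\ref{thm:radial} proves the necessary log-convexity in all dimensions, and Theorem~\ref{thm:plane} proves the full statement in dimension two. The proof of Lemma~\ref{lem:positive} uses the fact that an interval has only two boundary points, and we have not extended it. The second is to find, for each $q>2$, the best constant in \eqref{eq:tails}, which lies between $cq$ and $q-1$.

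\end{document}
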